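# How Bad is Locally Selfish Driving? Tight Bounds on the Inefficiency of Local Equilibria in Driving Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zanardi et al. bounded the Price of Anarchy (PoA) of driving games independently of the number $n$ of cars. Their bound concerns Nash equilibria, whereas game-theoretic planners usually look for local ones. We determine how far such a guarantee extends to local equilibria. We consider open-loop games with unconstrained planar trajectories, and personal costs whose Hessians have eigenvalues in a fixed range $[m,M]$ with $M\ge 2m>0$. For the continuum version of their congestion cost of degree $d$, the PoA of local equilibria is $\Theta(n^{2d})$. For the pairwise penalty $(1-\text{distance})_+^a$ it is $\Theta(n^2)$ if $1<a<2$. If $a\ge2$ and $M$ is large enough it is $\Theta(n)$, and it is $\Theta(\min\{n,r^{-3}\})$ for equilibria that resist all deviations of size at most $r\le 1$. For nonnegative, radial, compactly supported $C^2$ penalties whose Fourier transform is positive with power-law decay, it is bounded by a constant.

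## I. Introduction

A car that plans its motion among other cars faces a nonconvex problem, since it may pass each of them on either side. For this reason, common game-theoretic planners [2], [3] improve trajectories locally. At best they return a profile that no car can improve by a small change.

Zanardi, Sessa, Käslin, Bolognani, Censi and Frazzoli [1] motivate their study of driving games partly by asking whether local, decentralized solutions are good enough. They model proximity as congestion on discs around the cars. They then prove a PoA bound that is independent of the number of cars and tends to 1 as personal costs dominate. Their proof, however, lets each car jump to its socially optimal trajectory, a deviation that a local planner never examines. This leaves a question: *how inefficient can a local equilibrium be?*

In their congestion model, no bound independent of the number of cars is possible, even with strongly convex quadratic personal costs. More generally, the answer depends on the shape of the penalty at zero distance and at the safety distance. We find the exact order of growth for their congestion cost and for their thresholded pairwise cost. We also identify penalties for which a constant bound holds.

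### A. Related Work

The bounds in [1] refine those of Aland et al. [4] through smoothness [5]. Local smoothness [6] uses first-order conditions, but concerns games with convex costs. Local Nash equilibria are characterized in [7]. In general games they can be arbitrarily worse than Nash equilibria [8, App. B]. For driving, [9] shows a local solver trapped in one homotopy class, and [10] studies the efficiency of approximate equilibria that minimize a potential. We know of no earlier bounds, in terms of $n$ or $r$, on the worst local equilibrium of a driving game.

Our proofs borrow several ideas. Taking the trace of a stability condition goes back to Earnshaw, and is applied to interaction energies in [11]. Our second construction is modeled on the planar Wigner crystal [12]. Replacing a singular interaction by a bounded positive definite one is Onsager's device [13]. Lemma 12 is a form of the transport argument of [14], [15].

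### B. Contribution

For the games of Section II:

- We construct strict local equilibria showing that the guarantee of [1] does not extend to local equilibria, however much personal costs dominate. The resulting order $n^{2d}$ is tight.
- For the penalty $(1-\text{distance})_+^a$ and large enough $M$, we show that the local PoA drops from $\Theta(n^2)$ to $\Theta(n)$ at $a=2$. For $a\ge2$ we also give its exact order in the deviation radius.
- We prove a constant bound for smooth penalties that satisfy a Fourier positivity condition. It fails if that condition is dropped, or if equilibria are only stationary.

## II. Preliminaries

### A. Driving Games

There are $n$ players. Player $i$ chooses any trajectory $\gamma_i=(x_i^1,\dots,x_i^T)\in\mathbb R^{2T}$, as a discrete-time integrator with unconstrained input can. Its cost is $J_i(\gamma)=J_i^{\rm prox}(\gamma)+J_i^{\rm per}(\gamma_i)$. The personal costs are $C^2$ and satisfy

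$$mI\preceq\nabla^2J_i^{\rm per}\preceq MI,\qquad \min J_i^{\rm per}\ge T, \tag{1}$$

for fixed $0<m\le M$. An example is a unit cost per time step plus quadratic tracking and acceleration terms.

We consider two kinds of proximity cost. The *pairwise cost* with kernel $K$ is

$$J_i^{\rm prox}=\sum_t\sum_{j\ne i}K(x_i^t-x_j^t). \tag{2}$$

The kernel $K_a(x)=(1-|x|)_+^a$, with $a>1$, gives [1, Eq. (1)] with unit safety distance. The *congestion cost* is

$$J_i^{\rm prox}=\sum_t\sum_{h=0}^{H-1}\int_{B(x_i^t,\rho_h)}J_h\big(l_h^t(z)\big)\,dz . \tag{3}$$

Here $B(x,\rho)$ is a closed disc, and $l_h^t(z)$ is the number of cars within distance $\rho_h$ of $z$ at time $t$. The radii are distinct. The $J_h$ are polynomials with nonnegative coefficients and maximum degree $d\ge1$.

Cost (3) is the model of [1] with vanishing grid size. We pass to the continuum so that small deviations exist. The PoA proof of [1] goes resource by resource, so it still applies to Nash equilibria. For $d=1$, for instance, these are within a factor $5/2$ of the optimum.

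### B. Local Equilibria and Efficiency

**Definition 1 (Local equilibrium).** For $r>0$, a profile $\gamma$ is an *$r$-local equilibrium* if $J_i(\gamma)\le J_i(\gamma_i',\gamma_{-i})$ for every $i$ and every $\gamma_i'$ that stays within distance $r$ of $\gamma_i$ at all times. It is *strict* if the inequality is strict for $\gamma_i'\neq\gamma_i$. It is a *local*, or *$0$-local*, equilibrium if it is $r$-local for some $r>0$.

**Definition 2 (Local PoA).** Let $C=\sum_iJ_i$ be the social cost. Given the proximity cost, $m$ and $M$, let $\mathrm{PoA}_r(n)$ be the supremum of $C(\gamma)/\min C$ over all horizons, all games satisfying (1) with at most $n$ players, and all their $r$-local equilibria $\gamma$.

The symbols $\lesssim$, $\asymp$, $O$ and $\Theta$ hide constants that may depend on the proximity cost, $m$ and $M$, but not on $n$, $T$ or $r$. We write $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$.

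## III. Jams as Local Equilibria

Given positions $y_1,\dots,y_n$, let $v_j(x)$ be the one-step proximity cost of car $j$ when it moves to $x$ and the others stay in place.

**Definition 3 (Jam).** The positions form an *$(r,F)$-jam* if:

1. each $v_j$ is differentiable at $y_j$;
2. each $v_j(x)+\frac M8|x|^2$ is convex on $B(y_j,r)$;
3. $|\nabla v_j(y_j)|\ge F$ for at least half of the cars.

**Lemma 4.** Let $M\ge2m$. An $(r,F)$-jam of $n$ cars with $F\gtrsim\sqrt n$ yields a game with $T=2$ and quadratic personal costs in which $\min C\lesssim n$, while some strict $r$-local equilibrium has $C(\gamma)\gtrsim nF^2$.

*Proof.* Choose a permutation $\pi$ such that, for every $i$, car $i$ or car $\pi(i)$ has gradient of norm at least $F$. Put

$$\gamma_i=(y_i,y_{\pi(i)}),\qquad p_i=-\big(\nabla v_i(y_i),\nabla v_{\pi(i)}(y_{\pi(i)})\big),$$

so that $|p_i|\ge F$. Let $u_i=(u_i^1,u_i^2)$ be any vector with $|u_i^t|\le F/(3M)$. Since $|u_i|\le|p_i|/(2M)$, some multiple $S_i$ of a reflection satisfies $S_ip_i=u_i$ and $\|S_i\|\le1/(2M)$. Define

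$$A_i=\Big(\tfrac{3}{2M}I+S_i\Big)^{-1},\qquad \bar\gamma_i=\gamma_i-\tfrac3{2M}p_i-u_i,\qquad J_i^{\rm per}(z)=2+\tfrac12(z-\bar\gamma_i)^{\!\top}A_i(z-\bar\gamma_i).$$

Then $\frac M2I\preceq A_i\preceq MI$ and $\nabla J_i^{\rm per}(\gamma_i)=p_i$. So $J_i(\cdot,\gamma_{-i})$ is stationary at $\gamma_i$, and strictly convex on the product of the two discs of radius $r$. Hence $\gamma$ is a strict $r$-local equilibrium. Moreover, $J_i^{\rm per}(\gamma_i)\ge F^2/(2M)$.

It remains to choose the $u_i$ so that $C(\bar\gamma)\lesssim n$. This is automatic for bounded $n$. For large $n$, fix a square grid whose spacing exceeds the interaction range. Each position of $\bar\gamma_i$ ranges freely over a disc of radius $F/(3M)$, which contains $\gtrsim n$ grid points. At each time step, assign the cars in turn to a least-used grid point of their discs. Every grid point receives $O(1)$ cars, so every car pays $O(1)$. ∎

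The first jam exploits the infinite curvature of the cost at the edge of the interaction range. Two barely touching neighbors are then enough to hold a car in place.

**Proposition 5.** Take cost (3), or take cost (2) with $K_a$, $1<a<2$, and set $d=1$. For every multiple $n$ of $12$ there is an $(r,F)$-jam with $r>0$ and $F\gtrsim n^d$.

*Proof.* For (3), discard the levels with constant $J_h$ and let $\rho$ be the largest remaining radius. For $K_a$, let $\rho=1/2$. Let $c_1,c_2,c_3$ be the vertices of an equilateral triangle of side $2\rho$. With a unit vector $e$ and $N=n/3$, place the cars at

$$y_{b,j}=(1-\varepsilon)c_b+j\tau e,\qquad b=1,2,3,\quad j=1,\dots,N .$$

Call cars with the same $j$ *partners*. Choose $\tau>0$ small and such that, at $\varepsilon=0$:

- only partners are at distance $2\rho$;
- no midpoint of two partners is at distance $\rho$ from a third car.

These conditions exclude finitely many $\tau$. We then take $\varepsilon>0$ small.

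*Convexity.* Remove the two partners of a car. The gradient of its remaining cost is Lipschitz near its position, uniformly for small $\varepsilon$. For $K_a$ this holds because no remaining distance is $0$ or $1$. For (3), the gradient is

$$\sum_h\oint_{\partial B(x,\rho_h)}J_h(l_h)\,\mathbf n\,ds, \tag{4}$$

where $\mathbf n$ is the outer normal. The car's circles meet the other circles of their level transversally or not at all, so the crossing points are Lipschitz in $x$.

A partner at $y'$ adds a term $\beta\,\ell(|x-y'|)$. For $K_a$ we have $\beta=1$ and $\ell(u)=(1-u)^a$. For (3), $\ell$ is the area of the lens between two discs of radius $\rho$, so $\ell'(u)=-\sqrt{4\rho^2-u^2}$. For small $\varepsilon$ this lens meets no other circle of its level $h$. Thus $\beta$ is a constant of the form $J_h(l+1)-J_h(l)\ge J_h(2)-J_h(1)>0$.

In both cases $\ell'(u)\to0$ and $\ell''(u)\to\infty$ as $u\uparrow2\rho$. The directions to the two partners make an angle of $60^\circ$. So the least eigenvalue of the Hessian of the two partner terms tends to infinity as $\varepsilon\to0$. For small $\varepsilon$, every car's cost is therefore convex near its position.

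*Gradients.* Let $\varepsilon\to0$ and then $\tau\to0$. Cars with a different index $b$ contribute nothing in the limit. For $K_a$, the gradient of car $(b,j)$ tends to $a(N+1-2j)e$. In (4), the load tends to $N+1-j$ on the half circle $\mathbf n\cdot e>0$ and to $j$ on the other half. The gradient thus tends to

$$\sum_h2\rho_h\big(J_h(N+1-j)-J_h(j)\big)e .$$

Both limits have norm $\gtrsim N^d$ when $j\le N/4$ or $j>3N/4$. ∎

For $a\ge2$ the curvature at the edge is finite, and this mechanism disappears. The second jam uses the cusp of $K_a$ at zero instead. Very close neighbors contribute negative curvature. A car in a regular pattern of spacing $h$ has no such neighbors, and gains curvature of order $1/h$ relative to a uniform crowd. This gain is enough to support a large density gradient.

**Proposition 6.** For $K_a$ with $a\ge2$ there is a constant $M_0(a)$ with the following property. If $M\ge M_0(a)$, then for every large $R$ there is an $(r,F)$-jam of $n\asymp R^6$ cars with $r\gtrsim R^{-2}$ and $F\gtrsim R^3$.

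The proof is in Appendix A.

## IV. Inefficiency Bounds

**Theorem 7.** Let $M\ge2m$. For the congestion cost (3), $\mathrm{PoA}_0(n)=\Theta(n^{2d})$. For the pairwise cost with $K_a$ and $1<a<2$, $\mathrm{PoA}_0(n)=\Theta(n^2)$.

*Proof.* Lemma 4 and Proposition 5 give the lower bounds. For the upper bounds, set $d=1$ in the pairwise case. Each one-step cost $v_j$ is $O(n^d)$ and $O(n^d)$-Lipschitz. At a local equilibrium it follows that $|\nabla J_i^{\rm per}|^2\lesssim Tn^{2d}$. Strong convexity gives

$$J_i^{\rm per}(\gamma_i)-\min J_i^{\rm per}\le|\nabla J_i^{\rm per}(\gamma_i)|^2/(2m). \tag{5}$$

By (1), $J_i(\gamma)\lesssim n^{2d}\min J_i^{\rm per}$. ∎

The refined bound of [1] assumes $J_i^{\rm per}\ge\alpha J_i^{\rm prox}$ at equilibria and optima, and tends to 1 as $\alpha\to\infty$. Even a stronger assumption does not control local equilibria.

**Corollary 8.** Let $M\ge 2m$ and $\alpha\ge0$. For every multiple $n$ of $12$, there is an $n$-player game with cost (3) in which $J_i^{\rm per}\ge\alpha J_i^{\rm prox}$ at *every* profile, and some strict local equilibrium has $C(\gamma)/\min C\gtrsim n^d/(1+\alpha)$.

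*Proof.* In the game used for Theorem 7, add the constant $\alpha\sup J_i^{\rm prox}=O(\alpha n^d)$ to each personal cost. ∎

### A. Sharper Bounds for Smoother Penalties

**Theorem 9.** For the pairwise cost with $K_a$, $a\ge2$, and for $M\ge\max\{2m,M_0(a)\}$,

$$\mathrm{PoA}_r(n)=\Theta\big(\min\{n,r^{-3}\}\big)\qquad(0\le r\le1).$$

In particular, $\mathrm{PoA}_0(n)=\Theta(n)$. The upper bound holds for all $0<m\le M$.

**Theorem 10.** Let $K\ge0$ be radial, $C^2$ and supported in the unit disc. Suppose that $\hat K(\xi)\asymp(1+|\xi|)^{-s}$ for some $s>4$. Then, for the pairwise cost and all $0<m\le M$, $\mathrm{PoA}_0(n)=O(1)$.

Wendland's function $(1-|x|)_+^4(1+4|x|)$ satisfies these hypotheses with $s=5$ [16, Thm. 10.35].

Two examples show the limits of Theorem 10.

- *Stationarity is not enough.* Put two stacks of $n/2$ cars at a distance where $\nabla K\ne0$. The construction of Lemma 4, without the convexity condition, gives a stationary profile with ratio $\gtrsim n^2$.
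- *Smoothness is not enough.* Let a radial $C^2$ kernel be constant near $0$ and equal to $K_3$ near the unit circle. Put three equal stacks at the vertices of an equilateral triangle with side slightly less than 1. Since $K''/|K'|$ is large at that distance, this is a jam with $F\gtrsim n$ and $r\gtrsim1$. The ratio is again $\gtrsim n^2$.

### B. Proof of Theorems 9 and 10

For the lower bound in Theorem 9, apply Proposition 6 and Lemma 4 with $R$ a small constant multiple of $\min\{n,r^{-3}\}^{1/6}$. If this $R$ is too small for Proposition 6, the bound $\mathrm{PoA}_r(n)\ge1$ suffices.

For the upper bounds, fix a smooth radial probability density $\eta$ that is positive exactly on the open unit disc. Put $\eta_r=r^{-2}\eta(\cdot/r)$. For the positions $x_1,\dots,x_n$ at one time step, define

$$\mu=\sum_i\delta_{x_i},\quad U=\eta*\mu,\quad E=\int U^2,\quad \mathcal I=\int U|\nabla U|^2,\quad N_i=\mu(B(x_i,2)).$$

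Tile the plane by small squares $Q$ of fixed size. Comparison with $\sum_Q\mu(Q)^2$ and $\sum_Q\mu(Q)^3$ gives

$$n+\sum_{i\ne j}K(x_i-x_j)\asymp E,\qquad \sum_iN_i^2\lesssim\int U^3. \tag{6}$$

Let $p_i$ be the gradient of $J_i^{\rm per}$ with respect to the position at this time step. The main lemma says that stability limits both the forces and the slope of the density. It is proved in Appendices B and C.

**Lemma 11.** At every time step, $\mathcal I+\sum_i|p_i|^2\lesssim\Lambda E$, where:

- (a) $\Lambda=1$ at a local equilibrium, for $K$ as in Theorem 10;
- (b) $\Lambda=1/r$ at an $r$-local equilibrium with $0<r\le1$, for $K_a$ with $a\ge2$;
- (c) $\Lambda=n^{1/3}$ at a local equilibrium, for $K_a$ with $a\ge2$.

The next lemma says that a density with small slope cannot be thinned much without moving the cars far.

**Lemma 12.** Let $E'$ be the value of $E$ for other positions $x_1',\dots,x_n'$, and let $\mathcal D=\sum_i|x_i-x_i'|^2$. Then

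$$E^3\le E'\big(E+\sqrt{\mathcal D\,\mathcal I}\big)^2. \tag{7}$$

*Proof.* Let $U'$ be the density for the other positions. By the theorems of Brenier and McCann [17, Thms. 2.12 and 4.8], there is a convex Lipschitz $\varphi$ whose gradient transports $U$ to $U'$ at least quadratic cost. Moreover, $U=U'(\nabla\varphi)\,\mathcal J$ holds $U$-almost everywhere, where $\mathcal J$ is the determinant of the pointwise Hessian of $\varphi$. Hence

$$\int U|\nabla\varphi-z|^2dz\le\mathcal D,\qquad \int U^2/\mathcal J=E'.$$

Now $2\sqrt{\mathcal J}$ is at most the pointwise Laplacian of $\varphi$, which is at most its distributional Laplacian. Therefore

$$\int U^2\sqrt{\mathcal J}\le-\int U\nabla U\cdot\nabla\varphi=E-\int U\nabla U\cdot(\nabla\varphi-z)\le E+\sqrt{\mathcal D\,\mathcal I}.$$

Conclude by Hölder's inequality, $E\le(\int U^2\sqrt{\mathcal J})^{2/3}(\int U^2/\mathcal J)^{1/3}$. ∎

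Let $\gamma$ be the equilibrium and $\gamma'$ an optimum. Now let $E,E',\mathcal I,\mathcal D$ denote sums over all time steps. Inequality (7) persists, by Hölder and Cauchy–Schwarz. Let $P$ and $P'$ be the total personal costs of $\gamma$ and $\gamma'$ in excess of $P_0=\sum_i\min J_i^{\rm per}$.

Lemma 11 and (5) give $P+\mathcal I\lesssim\Lambda E$. Strong convexity gives $\mathcal D\le4(P+P')/m$. By (1) and (6),

$$C(\gamma)\lesssim P_0+\Lambda E,\qquad P_0+P'+E'\lesssim C(\gamma').$$

If $P'\ge\Lambda E$, then $C(\gamma)\lesssim C(\gamma')$. Otherwise $\sqrt{\mathcal D\,\mathcal I}\lesssim\Lambda E$, and (7) gives $E\lesssim\Lambda^2E'$. In both cases $C(\gamma)\lesssim\Lambda^3C(\gamma')$. The three values of $\Lambda$ give the upper bounds $1$, $r^{-3}$ and $n$. ∎

## V. Conclusions and Outlook

The efficiency of Nash equilibria in the congestion model of driving does not extend to local equilibria. For pairwise costs, the shape of the penalty separates quadratic, linear and bounded inefficiency. With Wendland's penalty, every local equilibrium is within a constant factor of the optimum.

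These are worst-case results, and the constants are not optimized. The lower bounds treat cars as points, pack many of them within one safety distance, and place their preferred trajectories far away. The upper bounds use unconstrained deviations. Road boundaries, input limits and hard collision constraints can also hold a car in place, and their effect remains open.

## Appendix

We write $\mathsf K_0,\mathsf K_1,\mathsf K_{3/2}$ for modified Bessel functions of the second kind.

### A. Proof of Proposition 6

We first bound the curvature gained in a brick wall whose rows are shifted arbitrarily. For $y=(u,v)\neq0$, let

$$\Phi(y)=\nabla^2|y|=\frac1{|y|^3}\begin{pmatrix}v^2&-uv\\-uv&u^2\end{pmatrix},$$

and set $\Phi(0)=0$.

**Lemma 13.** Tile the plane by unit squares $Q$ with centers $y_Q=(j+\theta_k,k)$, for $j,k\in\mathbb Z$, where $\theta_0=0$ and the other $\theta_k$ are arbitrary. Then

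$$\sum_Q\Big(\int_Q\Phi-\Phi(y_Q)\Big)\succeq1.7\,I .$$

The terms with $|y_Q|\ge N$ have total norm $O(1/N)$.

*Proof.* By Taylor's formula the terms are $O(|y_Q|^{-3})$. This gives the last claim and lets us sum row by row. For $v\ne0$, as $X\to\infty$,

$$\int_{-X}^X\Phi(u,v)\,du=\operatorname{diag}\big(2,\;2\log(2X/|v|)-2\big)+o(1).$$

In row $0$, the values $\Phi(y_Q)$ with $|u|\le X$ sum to $\operatorname{diag}(0,2\log X+2\gamma_E)+o(1)$, where $\gamma_E$ is Euler's constant.

In each other row $k$, first replace the sum of the $\Phi(y_Q)$ by the integral along $v=k$. The total is then a diagonal matrix with first entry $2$. By Stirling's formula, its second entry is

$$2\log2-2-2\gamma_E+2\lim_{N\to\infty}\Big(2\log N!-\int_{-N-1/2}^{N+1/2}\log|v|\,dv\Big)=2(\log4\pi-1-\gamma_E)>1.9 .$$

Poisson summation expresses the replacement error in row $k$ as a sum over the frequencies $2\pi p$, $p\ne0$. It applies because $\Phi(\cdot,k)$ tends to zero and has integrable derivatives. With $\tau=2\pi|pk|$, the transforms of the entries of $\Phi(\cdot,k)$ have moduli

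$$2\tau\mathsf K_1(\tau),\qquad 2\tau\mathsf K_0(\tau),\qquad 2\tau\mathsf K_1(\tau)-2\mathsf K_0(\tau).$$

For $\tau\ge2\pi$ we have $\mathsf K_0\le\mathsf K_1\le\mathsf K_{3/2}=\sqrt{\pi/(2\tau)}\,(1+1/\tau)e^{-\tau}\le e^{-\tau}$. So each frequency contributes a matrix of norm at most $4\tau e^{-\tau}$. The total error is at most $32\pi\sum_{p,k\ge1}pk\,e^{-2\pi pk}<0.2$. ∎

**Construction.** Let $\delta>0$ be a small constant depending only on $a$. Define

$$\sigma(u)=\delta R^{-2}(u-R)^2(3R-u)^2\quad\text{for }R\le u\le3R,$$

and $\sigma=0$ elsewhere. The target density of cars is $\nu(x)=\sigma(|x|)^2$. Differentiation shows that $\sqrt\sigma$ is $2\sqrt\delta$-Lipschitz, and that

$$|\nabla^2\nu|\lesssim\delta\sigma \tag{8}$$

with an absolute constant.

Cut the annulus $\{\sigma\ge1\}$ into consecutive rings, with $\int\sigma\,du=1$ across each. Discard the last ring if it is incomplete. Cut a ring of $\nu$-mass $b$ into $\lceil b\rceil$ equal sectors, called *cells*. Put one car at the $\nu$-barycenter $y_Q$ of each cell $Q$.

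A cell has mass $1-O(1/(R\sigma))$. Up to relative error $O(\sqrt\delta+1/R)$, it is a square of side $1/\sigma$ with the car at its center. There are $n\asymp R^6$ cars.

**Convexity.** Fix a car at $y$, with one-step cost $v$, and put $h=1/\sigma(|y|)$. We claim that there are constants $c,h_0>0$ such that, if $h\le h_0$, then $\nabla^2v(x)\succeq0$ for almost every $x\in B(y,ch)$.

In proving the claim, $O(\cdot)$ hides constants independent of $\delta$, and $o(1)$ refers to $h\to0$ with $\delta$ fixed. In this limit $R\to\infty$, since $1/h\le\delta R^2$. Also $\sigma=(1+o(1))/h$ throughout $B(y,2)$.

Write $K=K_a$ and

$$D_Q=\nabla^2K(x-y_Q)-\int_Q\nabla^2K(x-z)\,\nu(z)\,dz,$$

omitting the first term for the car's own cell. By (8),

$$h\nabla^2v(x)=h\,(K*\nabla^2\nu)(x)+h\sum_QD_Q=O(\delta)+h\sum_QD_Q .$$

We split the cells into three groups.

*Near cells.* Let $N=\lceil1/\delta\rceil$. Take the car's ring and the $N$ rings on each side of it. In each of these, take the $2N+1$ cells nearest to $y$. After magnification by $1/h$, they are within $o(1)$ of a block of a brick wall, with density $1+o(1)$.

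Near zero, $\nabla^2K=-a\Phi+O(1)$. So for $x=y$, Lemma 13 gives

$$h\sum_{\rm near}D_Q\succeq\big(1.7a-O(\delta)-o(1)\big)I .$$

The limiting finite sum is continuous in $(x-y)/h$, uniformly in the shifts. The same bound therefore holds on $B(y,ch)$ for a small $c=c(\delta)$.

*Middle cells.* These are the other cells in $B(x,1)$ at distance more than $10h$ from its boundary. Expand about the barycenter, where the linear term vanishes:

$$|D_Q|\lesssim h^2\sup|\nabla^4K|+(h/R)\sup|\nabla^2K|.$$

The suprema are over the convex hull of $x-Q$. For $|z|<1$ we have $|\nabla^2K(z)|\lesssim|z|^{-1}$ and

$$|\nabla^4K(z)|\lesssim|z|^{-3}+\mathbf 1_{a>2}\,(1-|z|)^{a-4}.$$

Middle cells lie at distance $\gtrsim Nh$ from $x$. Summing gives $h\sum_{\rm middle}|D_Q|=O(\delta)+o(1)$.

*Rim cells.* These are the $O(1/h)$ cells within distance $10h$ of the circle $\partial B(x,1)$. Cells further out contribute nothing. If $a>2$, then $\nabla^2K=o(1)$ on the rim cells, so $h\sum_{\rm rim}D_Q=o(1)$.

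If $a=2$, let $e$ be the unit vector from $x$ toward $y_Q$. Then

$$D_Q=2ee^{\top}\big(\mathbf 1[y_Q\in B(x,1)]-\nu(Q\cap B(x,1))\big)+O(h).$$

Write $e=(\cos\theta,\sin\theta)$, with $\theta$ measured from the direction of the rings at $y$. The arcs within angle $\delta$ of $\theta=\pm\pi/2$ account for $O(\delta/h)$ cells.

Elsewhere, each crossing of the circle with a ring involves $O(1/\delta)$ cells. After magnification it approaches a line crossing a row of unit squares. On one side of such a line, the number of centers minus the area lies in $[-\frac12,\frac12]$, because the area equals the length of the row's midline on that side. So each crossing contributes at least $-ee^\top-o(1)I$. Consecutive crossings are $(1+o(1))h/|\cos\theta|$ apart, and

$$\int_0^{2\pi}ee^\top|\cos\theta|\,d\theta=\operatorname{diag}\big(\tfrac83,\tfrac43\big).$$

Hence $h\sum_{\rm rim}D_Q\succeq-\big(\frac83+O(\delta)+o(1)\big)I$.

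Since $1.7a\ge3.4>\frac83$, the claim follows by choosing first $\delta$ and then $h_0$ small.

If $h>h_0$, a point of $B(y,ch)$ has $O(1)$ other cars in range, all at distance $\gtrsim1$. Thus $\nabla^2v\succeq-\frac14M_0I$ there, for some constant $M_0(a)$. In both cases $v$ is $C^{1,1}$ on $B(y,ch)$, so $v+\frac M8|x|^2$ is convex on that disc. Its radius satisfies $ch\gtrsim R^{-2}$.

**Gradients.** For a small fixed $\varepsilon$ and large $R$, more than half of the cars have $|y|/R$ at distance at least $\varepsilon$ from $\{1,2,3\}$. For these cars, $h\asymp R^{-2}$ and $|\nabla\nu(y)|\asymp R^3$.

Replacing another car by its cell changes $\nabla v(y)$ by $O(h/|y-y_Q|)$, and the car's own cell contributes $O(1)$. These errors sum to $O(1/h)$. By (8),

$$\nabla v(y)=(K*\nabla\nu)(y)+O(R^2)=\Big(\int K\Big)\nabla\nu(y)+O(R^2).$$

Hence $F\gtrsim R^3$. ∎

### B. Auxiliary Lemmas

**Lemma 14.** For $a\ge2$, $\hat K_a(\xi)\asymp(1+|\xi|)^{-3}$.

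*Proof.* In $\mathbb R^3$, the transform of $(1-|x|)_+^2$ at $|\xi|=u$ is $8\pi(2u+u\cos u-3\sin u)/u^5$. It is positive at $0$. It is also positive for $u>0$, because $u-3\sin u/(2+\cos u)$ has derivative $(1-\cos u)^2/(2+\cos u)^2$. So it is $\asymp(1+u)^{-4}$. Restriction to a plane integrates out one frequency, which proves the case $a=2$.

For $a>2$, $K_a$ is a positive multiple of $\int_0^1u^2K_2(\cdot/u)(1-u)^{a-3}du$. The transform $u^4\hat K_2(u\xi)$ of $u^2K_2(\cdot/u)$ lies between constant multiples of $u^4(1+|\xi|)^{-3}$ and $(1+|\xi|)^{-3}$. ∎

The next lemma turns an inequality known only at the cars into an estimate on the whole density. Fix $s\ge3$ and $0\le r\le1$. Call a continuous function $f$ supported in $B(0,2)$ *admissible* if

$$|\hat f(\xi)|\lesssim|\xi|(1+|\xi|)^{-s}(1+r|\xi|)^{-1}.$$

**Lemma 15.** Let $W$ be continuous, radial and supported in $B(0,2)$, with

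$$\hat W(\xi)\asymp|\xi|^2(1+|\xi|)^{-s}(1+r|\xi|)^{-2}. \tag{9}$$

Suppose that $(W*\mu)(x_i)\le L+\beta N_i$ for all $i$, where $L,\beta\ge0$. Then, for admissible $f_1,\dots,f_n$,

$$\mathcal I+\sum_i|(f_i*\mu)(x_i)|^2\lesssim LE+\beta\int U^3 .$$

The constant depends only on $s$, $\eta$, and the constants in (9) and in admissibility.

*Proof.* We sum the hypothesis against a slowly varying weight.

*Step 1: local energy.* As $W$ is radial with mean zero, $W=-\Delta G$ for a radial $G$ supported in $B(0,2)$. For scalar or vector distributions, put

$$\|u\|^2=\langle u,G*u\rangle=(2\pi)^{-2}\int\hat G\,|\hat u|^2 .$$

Since $W$ is continuous and $\hat W\ge0$, the transform $\hat W$ is integrable. So $G\in C^2$, and $g=\nabla\mu$ has finite norm.

Write $\eta^q=\eta(\cdot-q)$. By (9), $\hat G(\xi+\zeta)\lesssim(1+|\zeta|)^{s+2}\hat G(\xi)$. This has two consequences, for an integer $k\ge2$ depending on $s$:

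$$\|\phi u\|\lesssim\|\phi\|_{C^k}\|u\|,\qquad \int\|\eta^qu\|^2dq\lesssim\|u\|^2 . \tag{10}$$

The first holds for $\phi$ supported in a disc of bounded radius, by Minkowski's inequality. The second follows from Plancherel's theorem in $q$. Define $e(q)=\|\eta^qg\|$, and note that $g=\int\eta^qg\,dq$.

Let $Z(x)=\frac{x}{2\pi|x|^2}\int_{|z|>|x|}\eta(z)\,dz$. This field is integrable and supported in the unit disc. It satisfies $\operatorname{div}Z=\delta_0-\eta$ and $|\hat Z|\lesssim(1+|\xi|)^{-1}$.

Let $f$ be admissible. Then $\eta*f$ has mean zero, and its support and derivatives are uniformly bounded. Integrating in one coordinate at a time, we write it as $\operatorname{div}X_0$, where $X_0$ also has uniformly bounded support and derivatives. Thus $f=\operatorname{div}X$ for $X=Z*f+X_0$, and

$$\int|\hat X|^2/\hat G\lesssim\int(1+|\xi|)^{-s}d\xi\lesssim1.$$

We have $f*\mu=X*g$, where the convolution includes a scalar product. Cauchy–Schwarz now gives, for a fixed $R_0$,

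$$|(f*\mu)(x)|^2\lesssim\int_{B(x,R_0)}e(q)^2dq . \tag{11}$$

*Step 2: the weight.* Let $Y(x)=\frac{\lambda^2}{2\pi}\mathsf K_0(\lambda|x|)$, the kernel of $(1-\lambda^{-2}\Delta)^{-1}$. It is positive and has integral 1. Put $\omega=Y*\eta$ and $w=\omega*\mu=Y*U$. Then

$$\Delta w=\lambda^2(w-U). \tag{12}$$

Given $\varepsilon\in(0,1)$, we can choose $\lambda\le\varepsilon$, independently of $\mu$, so that

$$|\nabla^jw|\le\varepsilon w\qquad(1\le j\le k+1). \tag{13}$$

It suffices to check this for $\omega$. We have $|\nabla^j\omega(x)|\lesssim\int_{B(x,1)}|\nabla Y|$. We use the standard bounds $\mathsf K_1(u)\le(1+\frac1{2u})\mathsf K_0(u)$ and $\mathsf K_1(u)\le1/u$. The first gives $|\nabla^j\omega|/\omega\lesssim\lambda+1/R_1$ for $|x|\ge R_1\ge2$. The second gives $|\nabla^j\omega|/\omega\lesssim1/\mathsf K_0(\lambda(R_1+1))$ for $|x|\le R_1$. Take $R_1$ large and then $\lambda$ small.

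Until $\varepsilon$ is fixed, constants are independent of $\varepsilon$ and $\lambda$. Put $D=\int w\,e^2$. By (13), $w$ changes by a bounded factor over bounded distances. So (11) gives

$$\int w\,|f*\mu|^2\lesssim D\quad\text{for admissible }f. \tag{14}$$

*Step 3: a lower bound for the weighted sum.* Integration by parts gives

$$S:=\sum_iw(x_i)(W*\mu)(x_i)=\langle wg,G*g\rangle+\langle\mu,\nabla w\cdot(G*g)\rangle. \tag{15}$$

Let $\psi=\sqrt w$. Apply (10) with $\phi$ equal to $\psi(q)/\psi$, cut off outside a neighborhood of $B(q,1)$. This gives $w(q)e(q)^2\lesssim\|\eta^q\psi g\|^2$, and hence $D\lesssim\|\psi g\|^2$.

Expand both copies of $g$ as $\int\eta^qg\,dq$, in $\langle wg,G*g\rangle$ and in $\|\psi g\|^2$. Only pairs $q,q'$ at bounded distance contribute. By (10) and (13), both integrands equal

$$w(q)\langle\eta^qg,G*(\eta^{q'}g)\rangle+O\big(\varepsilon\,w(q)e(q)e(q')\big).$$

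So the first term of (15) is at least $(c-O(\varepsilon))D$ for a constant $c>0$.

In the second term, write $\mu=U+Z*g$. The same expansion, together with $\|Z*u\|\lesssim\|u\|$, shows that $Z*g$ contributes $O(\varepsilon D)$.

Let $\kappa=\int G\asymp1$. The function $G-\kappa\eta$ is admissible: its transform vanishes at $0$, has bounded gradient, and decays as required. Write $G*\mu=\kappa U+b$. The remaining part of (15) is

$$\int U\nabla w\cdot\nabla(\kappa U+b)=-\frac\kappa2\int U^2\Delta w-\int b\,\nabla U\cdot\nabla w-\int bU\Delta w. \tag{16}$$

The middle integral is $O(\varepsilon D)$ by (13) and (14), since the derivatives of $\eta$ are admissible.

For the first integral, note that $\lambda^2\int w^2(U-w)=-\int w^2\Delta w=2\int w|\nabla w|^2\ge0$. Hence

$$-\int U^2\Delta w\ge\lambda^2\int(U^2-w^2)(U-w)\ge\lambda^2\int U(U-w)^2 .$$

For the last integral, (12) gives

$$\Big|\int bU\Delta w\Big|\le\frac{\kappa\lambda^2}2\int U(U-w)^2+\frac1{2\kappa}\int\lambda^2Ub^2 .$$

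Here $\lambda^2U=\lambda^2w-\Delta w\lesssim\varepsilon w$, so the final term is $O(\varepsilon D)$ by (14).

Thus (16) is at least $-O(\varepsilon D)$. Fixing $\varepsilon$ small yields $D\lesssim S$.

*Step 4: conclusion.* Now $\omega$ is a fixed positive continuous function. So $U\lesssim w$ and $\mu(B(q,R_0))\lesssim w(q)$. By (11) and (14),

$$\mathcal I+\sum_i|(f_i*\mu)(x_i)|^2\lesssim D\lesssim S\le\sum_iw(x_i)(L+\beta N_i).$$

For $j=1,2$, (13) and the inequalities of Hölder and Young give $\sum_iw(x_i)^j\lesssim\int w^jU\le\int U^{j+1}$. The lemma follows from (6) and Cauchy–Schwarz. ∎

### C. Proof of Lemma 11

Move car $i$ by $z$ at the given time step only. By (1),

$$v_i(x_i+z)-v_i(x_i)+p_i\cdot z+\tfrac M2|z|^2\ge0 . \tag{17}$$

This holds for small $z$ at a local equilibrium, and for $|z|\le r$ at an $r$-local one.

**Case (a).** By (17), $p_i=-(\nabla K*\mu)(x_i)$ and $(-\Delta K*\mu)(x_i)\le2M-\Delta K(0)$. Apply Lemma 15 with $r=0$ and $W=-\Delta K$, taking the $f_i$ equal to each partial derivative of $K$ in turn.

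In the other two cases, $K=K_a$ and $s=3$. Choose $z_i$ with $|z_i|=r$ and $p_i\cdot z_i=-r|p_i|$. Put

$$f_i=\big(K(\cdot+z_i)-K\big)/r .$$

These functions are admissible by Lemma 14, since $|\hat f_i|\le\hat K\min\{|\xi|,2/r\}$.

**Case (b).** Let $V=K*\mu$. As $K$ is $a$-Lipschitz, (17) gives

$$V(x_i+z)-V(x_i)+p_i\cdot z\ge-O(r)\qquad(|z|\le r).$$

Taking $z=z_i$ yields $|p_i|\le(f_i*\mu)(x_i)+O(1)$. Averaging against $\eta_r$ yields $(W*\mu)(x_i)\le O(1/r)$ for $W=r^{-2}(K-\eta_r*K)$.

This $W$ satisfies (9), because $1-\hat\eta_r\asymp\min\{1,r^2|\xi|^2\}$. Lemma 15 and $n\lesssim E$ finish this case.

**Case (c).** Here $r=r_0n^{-1/3}$ is an auxiliary scale, with $r_0\le\frac12$ a small constant.

No two cars coincide, since the cusp of $K$ would violate (17). So $p_i=-\nabla v_i(x_i)$. Averaging (17) over small circles gives

$$\sum_{j\ne i}W_0(x_i-x_j)\le2M, \tag{18}$$

where $W_0=-\Delta K$, that is,

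$$W_0(x)=\Big(\frac{a(1-|x|)^{a-1}}{|x|}-a(a-1)(1-|x|)^{a-2}\Big)\mathbf 1_{|x|\le1}.$$

For $a=2$ we read $0^0=1$. Pairs at distance exactly 1 are then covered, since $K_2(x+z)\le(x\cdot z)^2+O(|z|^3)$ for $|x|=1$.

As $W_0\ge a/|x|-O(1)$ on $B(0,2)$, (18) implies

$$\sum_{j:\,0<|x_i-x_j|\le2}|x_i-x_j|^{-1}\lesssim N_i .$$

Also $|K(x+z)-K(x)-\nabla K(x)\cdot z|\lesssim|z|^2/|x|$. Together these give

$$|p_i|\le|(f_i*\mu)(x_i)|+O(1+rN_i). \tag{19}$$

*A bounded replacement for $W_0$.* Let $\chi$ be the multiple of $\eta_{1/2}*\eta_{1/2}$ with $\chi(0)=1$. Both $\chi$ and $\hat\chi$ are nonnegative. Write

$$W_0(x)=a\chi(x)/|x|+\vartheta(|x|).$$

The profile $\vartheta$ is bounded and vanishes beyond 1. Because $a\ge2$, it is the sum of a Lipschitz function and a nondecreasing one. Put $\vartheta_r(x)=\vartheta((|x|-r)_+)$ and

$$W=a\chi\,\frac{1-e^{-|x|/r}}{|x|}+\eta_r*\vartheta_r+c_r\eta, \tag{20}$$

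with $c_r$ chosen so that $\int W=0$.

Since $\vartheta$ has bounded variation and $\int W_0=0$, we have $|c_r|\lesssim r$ and $\|W-W_0\|_{L^1}\lesssim r$. For $|z|\le r$, the number $(|x-z|-r)_+$ lies between $|x|-2r$ and $|x|$. Hence $W\le W_0+O(r)\mathbf 1_{B(0,2)}$ away from the origin. Also $W(0)\lesssim1/r$. By (18),

$$(W*\mu)(x_i)\le O(1/r+rN_i).$$

*Checking (9).* The transform of $(1-e^{-|x|/r})/|x|$ is

$$2\pi\big(|\xi|^{-1}-(|\xi|^2+r^{-2})^{-1/2}\big)\asymp|\xi|^{-1}(1+r|\xi|)^{-2}.$$

Convolving with the nonnegative Schwartz function $\hat\chi$ shows that the first term of (20) has transform $\asymp(1+|\xi|)^{-1}(1+r|\xi|)^{-2}$.

The function $\vartheta_r$ is a superposition of indicators of discs of radius at most 2, with bounded total weight. So $|\hat\vartheta_r|\lesssim|\xi|^{-3/2}$. The last two terms of (20) therefore have transform $O(|\xi|^{-3/2}(1+r|\xi|)^{-2})$. This proves (9) for $|\xi|\ge\xi_0$, with $\xi_0$ independent of $r$.

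For $|\xi|\le\xi_0$, note that $W-W_0$ is even, has mean zero, and is supported in $B(0,2)$. Hence $|\hat W-|\xi|^2\hat K|\lesssim r|\xi|^2$. Lemma 14 gives (9) once $r_0$ is small.

*Conclusion.* Lemma 15, (19) and (6) give

$$\mathcal I+\sum_i|p_i|^2\lesssim E/r+r\int U^3 .$$

The planar Sobolev inequality applied to $U^2$ yields $\int U^4\lesssim(\int U|\nabla U|)^2\le n\mathcal I$. Therefore

$$r\int U^3\le r\Big(E\int U^4\Big)^{1/2}\lesssim\big(r^2nE\cdot\mathcal I\big)^{1/2}.$$

Absorbing $\mathcal I$ into the left side, we obtain

$$\mathcal I+\sum_i|p_i|^2\lesssim(1/r+r^2n)E\lesssim n^{1/3}E. \qquad\blacksquare$$
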